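# Minimax Estimation of High Dimensional Dynamic Covariance Matrices with Varying Loadings and GARCH Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting the covariance matrix of many assets is a basic task in finance. We study the dynamic factor structure of Guo, Box and Zhang (2017), whose error bound tends to zero only if the dimension $p$ is $o\{(n/\log n)^{8/5}\}$. We construct an estimator that is consistent in the same norm for every $p$, and we determine the minimax risk up to a constant factor. Four error moments suffice, and neither the index nor the GARCH parameters need be identifiable. For large $p$, the nonparametric part of the model costs its usual rate multiplied by the size of the ARCH coefficients. We also find the minimax rate for the inverse matrix, where a limit on $p$ is unavoidable.

**KEY WORDS**: Factor models, GARCH, minimax rates, single-index models.

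**SHORT TITLE**: Minimax Dynamic Covariance Estimation.

## 1 Introduction

Risk management and portfolio choice require covariance matrices whose dimension may far exceed the length of the available record. Some structure is then indispensable. Bickel and Levina (2008) used sparsity, Fan, Fan and Lv (2008) used observable factors, and Fan, Liao and Mincheva (2011) combined the two.

Covariances also move with the state of the market. Guo, Box and Zhang (2017), henceforth GBZ, modelled this by letting the loadings depend on an index of the previous factors and by giving each series GARCH errors. Ke, Lian and Zhang (2022) added a homogeneity structure, and Yang, Lian and Zhang (2023) studied a related class of matrices. Other dynamic structures appear in Chen and Leng (2016), Chen, Li and Linton (2019), Jung (2019) and Wang *et al.* (2021). Li (2024) gives a survey. For a single series, Deng, Shen and Chan (2026) give a minimax lower bound for a nonparametric GARCH recursion. To our knowledge, the optimal rate for the GBZ structure has not been determined.

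We observe $X_t\in\mathbb R^q$ and $Y_t=(y_{1,t},\dots,y_{p,t})^T$ for $t=1,\dots,n$. The factors $X_t$ form a stationary Markov chain, $q$ is fixed, and

$$y_{k,t}=g_k(X_{t-1}^T\beta_k)+X_t^T\phi_k(X_{t-1}^T\beta_k)+\epsilon_{k,t},\qquad\|\beta_k\|=1.\tag{1.1}$$

The errors are independent of the factors and conditionally uncorrelated, with conditional variances

$$\sigma_{k,t}^2=\alpha_{k,0}+\sum_{i=1}^m\alpha_{k,i}\epsilon_{k,t-i}^2+\sum_{j=1}^s\gamma_{k,j}\sigma_{k,t-j}^2.\tag{1.2}$$

The GBZ model is the case $\beta_1=\dots=\beta_p$. The target is the covariance matrix of $Y_{n+1}$ given the past,

$$\Sigma=\Phi S\Phi^T+D.$$

Here $\Phi$ has rows $\phi_k(X_n^T\beta_k)^T$, $S=\operatorname{cov}(X_{n+1}\mid X_n)$ and $D=\operatorname{diag}(\sigma^2_{k,n+1})$. Errors are measured in the norm $\|A\|_M=p^{-1/2}\|M^{-1/2}AM^{-1/2}\|_F$.

Theorem 2 of GBZ states that, with probability at least $1-n^{-1-\varepsilon}$, their estimator $\tilde\Sigma$ satisfies

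$$\|\tilde\Sigma-\Sigma\|_\Sigma^2\le C(pu_n^2+u_n+v_n/p),\qquad u_n=h_1^4+\frac{\log n}{nh_1},\quad v_n=h_2^4+\frac{\log n}{nh_2^q},\tag{1.3}$$

where $h_1,h_2$ are bandwidths. It requires more than eight moments, polynomial growth of $p$, pervasive factors and identifiable parameters.

Let $\nu$ be the smoothness of $g_k$ and $\phi_k$, and $\kappa$ that of the conditional moments of the factors. Let $a$ bound the root mean square of the ARCH sums $a_k=\sum_{i=1}^m\alpha_{k,i}$. Put

$$\delta=n^{-\nu/(2\nu+1)},\qquad\xi=n^{-\kappa/(2\kappa+q)}.$$

Without any of the four requirements above, we show that the minimax value of $E\|\hat\Sigma-\Sigma\|_\Sigma$ has the exact order

$$R=\min(\delta,p^{-1/2})+a\delta+n^{-1/2}+p^{-1/2}\xi.\tag{1.4}$$

The term $a\delta$ has no counterpart in static models. The next volatility depends on the latest error, and that error is known only as accurately as the regression function.

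Section 2 constructs the estimator, and Section 3 states the results and compares them with (1.3). Conditions and proofs are in the appendix.

## 2 Estimation procedure

We estimate $\Phi$, $S$ and $D$ separately and set

$$\hat\Sigma_\lambda=\lambda\hat\Phi\hat S\hat\Phi^T+\hat D,\qquad\hat\Sigma=\hat\Sigma_{1/(1+p\delta^2)}.$$

Shrinking the large eigenvalues of a covariance estimator is an established idea; see Wang and Fan (2017) and Donoho, Gavish and Johnstone (2018).

Let $N=\lfloor n/4\rfloor$ and

$$I_1=\{2,\dots,N\},\quad I_2=\{N+1,\dots,2N\},\quad I_3=\{2N+2,\dots,3N\}.$$

Put $U_t=(X_{t-1},X_t)$ and write (1.1) as $y_{k,t}=f_k(U_t)+\epsilon_{k,t}$. The constant $K$ is that of Appendix A, and minimisers are chosen measurably.

Divide $[-K,K]^d$ into $J^d$ equal cubes. Let $\mathcal S_d(J,\nu)$ consist of the functions that, on each cube, are polynomials of degree less than $\nu$ whose coefficients about the centre lie in $[-K,K]$. We use $J_1=\lceil n^{1/(2\nu+1)}\rceil$ and $J_2=\lceil n^{1/(2\kappa+q)}\rceil$.

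### 2.1 Estimation of $g_k(\cdot)$ and $\phi_k(\cdot)$

Let $\mathcal B$ be a $1/n$-net of the unit sphere with at most $(3n)^q$ points. For $b\in\mathcal B$, let $\hat f_{k,b}$ minimise $\sum_{t\in I_1}\{y_{k,t}-f(U_t)\}^2$ over the functions

$$f(x,x')=g(x^Tb)+x'^T\phi(x^Tb)$$

with $g$ and the components of $\phi$ in $\mathcal S_1(J_1,\nu)$. Denote the fitted $\phi$ by $\hat\phi_{k,b}$.

### 2.2 Estimation of $\beta_k$

Gaïffas and Lecué (2007) used a grid of directions in single-index regression. To cope with heavy tails, we choose from the grid by the median-of-means criterion of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

Let $G$ be the smallest odd integer with $G\ge\log n$. Take $G$ consecutive intervals of length $\lfloor N/G\rfloor$ in $I_2$, and delete the first point of each. This leaves groups $T_1,\dots,T_G$ of a common size $n_0$. Define

$$Q_{k,l}(b)=\frac1{n_0}\sum_{t\in T_l}\{y_{k,t}-\hat f_{k,b}(U_t)\}^2,\qquad\hat\beta_k=\arg\min_{b\in\mathcal B}\max_{b'\in\mathcal B}\operatorname*{median}_{l\le G}\{Q_{k,l}(b)-Q_{k,l}(b')\}.$$

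Put $\hat f_k=\hat f_{k,\hat\beta_k}$. The $k$th row of $\hat\Phi$ is $\hat\phi_{k,\hat\beta_k}(X_n^T\hat\beta_k)^T$.

### 2.3 Estimation of $S$

Regress each distinct entry of $X_t$ and $X_tX_t^T$ on $X_{t-1}$, for $t\in I_1$, by least squares over $\mathcal S_q(J_2,\kappa)$. Call the results $\hat M_1(\cdot)$ and $\hat M_2(\cdot)$. We obtain $\hat S$ from $\hat M_2(X_n)-\hat M_1(X_n)\hat M_1(X_n)^T$ by clipping its eigenvalues to $[K^{-1},K^2]$.

### 2.4 Estimation of $D$

For $\theta=(\alpha_0,\dots,\alpha_m,\gamma_1,\dots,\gamma_s)$ in the set $\Lambda$ of Appendix A, let $A_\theta(z)=\sum_{i=1}^m\alpha_iz^i$ and $B_\theta(z)=1-\sum_{j=1}^s\gamma_jz^j$. The usual ARCH($\infty$) coefficients are defined by

$$\psi_0(\theta)=\alpha_0/B_\theta(1),\qquad\sum_{j\ge1}\psi_j(\theta)z^j=A_\theta(z)/B_\theta(z).$$

Let $r_{k,t}=y_{k,t}-\hat f_k(U_t)$ for $t\ge2N+2$, and $r_{k,t}=0$ otherwise. With $\rho=(1-1/K)^{1/(2s+1)}$, put

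$$\tilde\sigma_{k,t}^2(\theta)=\psi_0(\theta)+\sum_{j\ge1}\psi_j(\theta)r_{k,t-j}^2,\qquad W_{k,t}=1+\sum_{j\ge1}\rho^jr_{k,t-j}^2.$$

Borrowing the self-weighting idea of Horváth and Liese (2004) and Ling (2007), we take

$$\hat\theta_k=\arg\min_{\theta\in\Lambda}\sum_{t\in I_3}\frac{\{r_{k,t}^2-\tilde\sigma_{k,t}^2(\theta)\}^2}{W_{k,t}^2}.$$

The matrix $\hat D$ is diagonal with entries $\hat\sigma^2_{k,n+1}=\tilde\sigma^2_{k,n+1}(\hat\theta_k)$, each of which is at least $K^{-1}$.

## 3 Asymptotic properties

Let $\mathcal P(a)$ be the class of models satisfying the conditions of Appendix A. Positive constants $c,C$ depend only on $(q,m,s,\nu,\kappa,K)$, and $n$ is assumed to exceed such a constant. We write $\|f\|_U^2=\int f^2\,dP_U$, where $P_U$ is the law of $U_t$.

**Theorem 1.** *For every model in $\mathcal P(a)$ and every $k$,*

(I) $E\|\hat f_k-f_k\|_U^4\le C\delta^4$;

(II) $E\|\hat\Phi-\Phi\|_F^2\le Cp\delta^2$;

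(III) $E\|\hat S-S\|_F^2\le C\xi^2$;

(IV) $E(\hat\sigma_{k,n+1}^2-\sigma_{k,n+1}^2)^2\le C(a_k^2\delta^2+n^{-1})$.

**Remark 1.** Part (IV) holds uniformly over boundary and unidentified GARCH parameters. The reason is that the first $m+s$ differences between two ARCH($\infty$) sequences control all later ones (Lemma C.2).

Our main result is the following.

**Theorem 2.** *For all $p\ge1$ and $a\in[0,1]$, with $R$ as in (1.4),*

$$cR\le\inf_{\check\Sigma}\sup_{\mathcal P(a)}E\|\check\Sigma-\Sigma\|_\Sigma\le\sup_{\mathcal P(a)}E\|\hat\Sigma-\Sigma\|_\Sigma\le CR,$$

*where the infimum is over all estimators. The lower bound already holds with a known common index and independent Gaussian innovations.*

GBZ assume three derivatives of $g_k$ and $\phi_k$, and their term $h_2^4$ corresponds to $\kappa=2$. Taking $\nu=3$, $\kappa=2$ and $a=1$, the bounds for the unsquared norm compare as follows.

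| | GBZ, at best | Theorem 2 |
|---|---|---|
| Term growing with $p$ | $p^{1/2}(\log n/n)^{4/5}$ | none |
| Term free of $p$ | $(\log n/n)^{2/5}$ | $n^{-3/7}$ |
| Factor covariance | $p^{-1/2}(\log n/n)^{2/(q+4)}$ | $p^{-1/2}n^{-2/(q+4)}$ |
| Error moments | more than 8 | 4 |
| Consistency | $p=o\{(n/\log n)^{8/5}\}$ | every $p$ |

The change from $2/5$ to $3/7$ simply comes from using all three derivatives.

**Remark 2.** For $p\ge n$ the rate is $a\delta+n^{-1/2}$. It is therefore parametric exactly when $a=O(n^{-1/(4\nu+2)})$. The estimator uses $\nu$, $\kappa$ and $K$, but not $a$.

Theorem 2 concerns expected loss, and we do not claim its rate at confidence $1-n^{-1-\varepsilon}$. The first term of (1.3) can, however, be removed at that confidence. Lemmas D.1 and D.2 in the arXiv version of GBZ state that, under their conditions and with probability $1-O(n^{-1-\varepsilon})$, their component estimators satisfy

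$$\|\tilde\Phi-\Phi\|_F^2\le C'pu_n,\qquad\|\tilde S-S\|_F^2\le C'v_n,\qquad\max_k|\tilde D_{kk}/D_{kk}-1|^2\le C'u_n.\tag{3.1}$$

Their $\tilde S$ is a weighted sample covariance matrix of the factors, so $\|\tilde S\|\le K^2$.

**Proposition 1.** *Suppose $S\succeq K^{-1}I$ and $D\succeq K^{-1}I$. On the event (3.1), with $C$ also depending on $C'$,*

$$\big\|(1+pu_n)^{-1}\tilde\Phi\tilde S\tilde\Phi^T+\tilde D-\Sigma\big\|_\Sigma^2\le C(u_n+v_n/p).$$

When $p\delta^2$ is large, $\hat\Sigma$ understates the variance in the $q$ factor directions, which the norm $\|\cdot\|_\Sigma$ penalises lightly. The next result covers two losses that penalise such understatement heavily. For these we use the unshrunk estimator $\hat\Sigma_1$.

**Theorem 3.** *Let $R'=p^{1/2}\delta^2+\delta+p^{-1/2}\xi$. The following hold for all $p\ge1$ and $a\in[0,1]$.*

(I) *We have $\sup_{\mathcal P(a)}E\|\hat\Sigma_1^{-1}-\Sigma^{-1}\|_{\Sigma^{-1}}\le CR'$. Moreover, over positive semidefinite estimators,*

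$$c\min(1,R')\le\inf_{\check\Omega\succeq0}\sup_{\mathcal P(a)}E\|\check\Omega-\Sigma^{-1}\|_{\Sigma^{-1}}\le C\min(1,R').$$

(II) *The entropy loss satisfies*

$$\sup_{\mathcal P(a)}p^{-1}E\{\operatorname{tr}(\hat\Sigma_1\Sigma^{-1})-\log\det(\hat\Sigma_1\Sigma^{-1})-p\}\le C(\delta^2+\xi^2/p).$$

Thus a term like the first one in (1.3) is necessary for the inverse, but not for $\Sigma$. A uniformly consistent positive semidefinite estimator of the inverse exists if and only if $p=o(n^{4\nu/(2\nu+1)})$.

# APPENDIX

## Appendix A: Regularity conditions

Fix $q,m\ge1$, $s\ge0$, $\nu\ge1/2$, $\kappa>0$ and $K\ge\max(40,q)$. Let $\mathcal H_d(\nu)$ consist of the functions on $[-K,K]^d$ whose derivatives of order less than $\nu$ are bounded by $K$, and whose derivatives of order $\lceil\nu\rceil-1$ are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $K$.

**Assumption A1.** $\{X_t\}$ is a stationary Markov chain with marginal law $\mu$, and $\|X_t\|\le K$. It has a transition density $\pi(x,y)\le K$ with respect to $\mu$. Its strong mixing coefficient at lag $j$ is at most $Ke^{-j/K}$.

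**Assumption A2.** The entries of $E(X_t\mid X_{t-1}=x)$ and $E(X_tX_t^T\mid X_{t-1}=x)$ have versions in $\mathcal H_q(\kappa)$, and $\operatorname{cov}(X_t\mid X_{t-1})\succeq K^{-1}I$.

**Assumption A3.** Each $g_k$ and each component of $\phi_k$ belongs to $\mathcal H_1(\nu)$.

**Assumption B1.** The error process is independent of $\{X_t\}$. Given its past, it has mean zero and covariance matrix $\operatorname{diag}(\sigma_{k,t}^2)$. For each $k$, $\epsilon_{k,t}=\sigma_{k,t}\eta_{k,t}$ is the stationary causal solution of (1.2), where the $\eta_{k,t}$ are i.i.d. in $t$ with mean 0 and variance 1. Moreover,

$$E\epsilon_{k,t}^4\le K,\qquad\sup_xP(|\eta_{k,t}-x|\le1/K)\le1/3.$$

**Assumption B2.** We have $p^{-1}\sum_ka_k^2\le a^2$, and each GARCH parameter vector $\theta_k$ lies in

$$\Lambda=\Big\{\theta:\ K^{-1}\le\alpha_0\le K,\ \ \alpha_i,\gamma_j\ge0,\ \ \sum_{i\ge1}\alpha_i+\sum_j\gamma_j\le1-K^{-1}\Big\}.$$

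Apart from A2, these follow for large $K$, with $\nu=3$ and $a=1$, from the conditions of GBZ when their constants are read as uniform in $k$. In particular, their bounds on the joint and marginal densities give $\pi\le K$. GBZ do not list A2, but their bias term $h_2^4$ and their bound $\|\Phi^T\Sigma^{-1}\Phi\|=O(1)$ rest on it.

We need no lower bound on the density of the factors or of the index. The latter fails, for example, in the simulation design of GBZ.

## Appendix B: Proof of Theorem 1 (I)–(III)

In Appendices B and C we drop the index $k$ where possible, and $\|Z\|_2=(EZ^2)^{1/2}$ for a random variable $Z$. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm obtained by averaging over $I_1$. Burkholder's and Minkowski's inequalities give, for constants $c_t$,

$$\Big\|\Big(\sum c_t\epsilon_t\Big)^2\Big\|_2\le C\Big\|\sum c_t^2\epsilon_t^2\Big\|_2\le C\sum c_t^2.\tag{B.1}$$

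We also use the following case of Theorem 14.1 of Wainwright (2019). Let $V_1,\dots,V_M$ be i.i.d. With probability at least $1-Ce^{-cJ}$, every $f$ bounded by $B$ in a given linear space of dimension at most $J$ satisfies

$$Ef(V_1)^2\le\frac2M\sum_if(V_i)^2+CB^2\frac JM.\tag{B.2}$$

That theorem applies because the class is star-shaped and its local Rademacher complexity at radius $r$ is at most $r(J/M)^{1/2}$.

**Lemma B.1.**

(i) *Given $(X_t)_{t\le v}$, the law of $(X_t)_{t>v}$ is at most $K$ times its unconditional law.*

(ii) $\operatorname{var}\{\sum c_tf(U_t)\}\le C\|f\|_U^2\sum c_t^2$.

(iii) *With probability at least $1-Ce^{-cJ}$, every $f$ bounded by $B$ in a given linear space of dimension at most $J$ satisfies $\|f\|_U^2\le C(\|f\|_N^2+B^2J/n)$.*

**Proof.** Part (i) follows from the Markov property and $\pi\le K$.

The $(j+2)$-step transition density equals $E\{\pi(x,X_0)\pi(X_j,y)\}$. Both factors are bounded by $K$ and have mean one, for $\mu$-almost every $y$. By the covariance inequality for strong mixing, this density is within $4K^3e^{-j/K}$ of 1. Hence, for $j\ge4$, the conditional density of $U_{t+j}$ given $(X_u)_{u\le t}$, relative to $P_U$, is within $Ce^{-cj}$ of 1. It follows that $|\operatorname{cov}\{f(U_t),f(U_{t+j})\}|\le Ce^{-cj}\|f\|_U^2$, which gives (ii).

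Choose a constant $l\ge4$ for which that conditional density is at least $1/2$. By Doeblin's splitting, $U_l,U_{2l},\dots$ can be generated together with i.i.d. pairs $(B_i,V_i)$ such that $U_{il}=V_i$ whenever $B_i=1$. Here $B_i$ is Bernoulli$(1/2)$ and independent of $V_i\sim P_U$. Applying (B.2) to the functions $B_if(V_i)$, with $M=\lfloor N/l\rfloor$, proves (iii). ∎

**Lemma B.2.** *Let $\hat f$ be the least squares fit to $f(U_t)+\zeta_t$, $t\in I_1$, over a class of functions bounded by a constant, whose span has dimension at most $J$. Suppose the class contains $f^*$ with $\sup|f^*-f|\le\tau$. Let $Z^2=\sum_i\langle\zeta,e_i\rangle_N^2$, where $\{e_i\}$ is an orthonormal basis of the span, modulo null functions, for either $\|\cdot\|_N$ or $\|\cdot\|_U$. Then, with probability at least $1-Ce^{-cJ}$,*

$$\|\hat f-f\|_U^2\le C(\tau^2+J/n+Z^2).$$

**Proof.** Put $d=\hat f-f^*$ and $x=\max(\|d\|_N,\|d\|_U)$. Optimality gives

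$$\|\hat f-f\|_N^2\le\tau^2+2\langle\zeta,d\rangle_N\le\tau^2+2Zx$$

almost surely. So $\|d\|_N^2\le4\tau^2+4Zx$. On the event of Lemma B.1(iii), we get $x^2\le C(\tau^2+Zx+J/n)$, and the claim follows. ∎

**Proof of Theorem 1 (I).** Let $b^*\in\mathcal B$ be nearest to $\beta$. Replacing $\beta$ by $b^*$ changes $f$ by at most $Cn^{-1/2}$, and Taylor approximation adds at most $CJ_1^{-\nu}$. So Lemma B.2 applies to $\hat f_{b^*}$ with $\tau=C\delta$ and $J\asymp J_1$.

Use the empirical basis, which is independent of the errors. By (B.1), $\|Z^2\|_2\le CJ_1/n\le C\delta^2$. The loss is bounded on the exceptional event, so

$$E\|\hat f_{b^*}-f\|_U^4\le C\delta^4.\tag{B.3}$$

For the selection step, condition on all the errors and on $(X_t)_{t\le N}$. The functions $d_b=\hat f_b-f$ are then fixed and uniformly bounded. Put $\tau_b=\|d_b\|_U$ and

$$Z_l(b)=\frac1{n_0}\sum_{t\in T_l}\{d_b(U_t)^2-\tau_b^2-2\epsilon_td_b(U_t)\},$$

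$$V=\frac1{n_0^2}\sum_{l=1}^G\Big\{\sum_{t\in T_l}(1+\epsilon_t^2)+\Big(\sum_{t\in T_l}\epsilon_t\Big)^2\Big\}.$$

Then $Q_l(b)-Q_l(b')=\tau_b^2-\tau_{b'}^2+Z_l(b)-Z_l(b')$.

The variable $Z_l(b)$ involves only the factors in the $l$th interval. By Lemma B.1(i) and (ii), its second moment given the earlier factors is at most $C\tau_b^2V$. So the event $|Z_l(b)|>C_1\tau_bV^{1/2}$ has conditional probability at most $C/C_1^2$. The probability that it occurs for at least $G/4$ values of $l$ is at most $2^G(C/C_1^2)^{G/4}\le n^{-q-2}$, for a large constant $C_1$.

Take a union bound over $\mathcal B$. Outside an event of probability $Cn^{-2}$, all $b,b'$ satisfy

$$\Big|\operatorname*{median}_l\{Q_l(b)-Q_l(b')\}-(\tau_b^2-\tau_{b'}^2)\Big|\le C_1(\tau_b+\tau_{b'})V^{1/2}\le\tfrac12(\tau_b^2+\tau_{b'}^2)+C_1^2V.$$

The selection criterion at $b^*$ is therefore at most $\frac32\tau_{b^*}^2+C_1^2V$. At $\hat\beta$ it is at least $\frac12\tau_{\hat\beta}^2-\frac32\tau_{b^*}^2-C_1^2V$, as we see by taking $b'=b^*$. Hence

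$$\tau_{\hat\beta}^2\le6\tau_{b^*}^2+4C_1^2V.$$

By (B.1), $\|V\|_2\le CG/n_0\le C(\log n)^2/n\le C\delta^2$. Together with (B.3) and $n^{-2}\le\delta^4$, this proves (I). ∎

**Proof of Theorem 1 (II) and (III).** By A2,

$$\|\hat f-f\|_U^2\ge K^{-1}\int\|\hat\phi_{\hat\beta}(x^T\hat\beta)-\phi(x^T\beta)\|^2\mu(dx).$$

Given the data up to time $2N$, the law of $X_n$ is at most $K\mu$. Summing over $k$ gives (II).

For each regression in Section 2.3, apply Lemma B.2 with $\tau=C\xi$, $J\asymp J_2^q$ and the population basis. The noise is a bounded martingale difference sequence and the basis functions depend only on $X_{t-1}$. Thus $EZ^2\le CJ_2^q/n\le C\xi^2$.

Evaluation at $X_n$ again costs a factor $K$. All fitted functions are bounded, and clipping is the Frobenius projection onto a convex set containing $S$. This proves (III). ∎

## Appendix C: Proof of Theorem 1 (IV)

Let $\mathcal G_t$ be generated by the whole factor process and $(\eta_u)_{u\le t}$. We write $\operatorname{av}$ for the average over $t\in I_3$.

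For $t\ge2N+2$ we have $r_t=\epsilon_t+e_t$, where $e_t=f(U_t)-\hat f(U_t)$ is bounded and $\mathcal G_{2N}$-measurable. Lemma B.1(i), (ii) and Theorem 1(I) give

$$Ee_t^2\le C\delta^2,\qquad E(\operatorname{av}e_t^2)^2\le C(\delta^4+n^{-1})\le C/n.\tag{C.1}$$

The last step uses $\nu\ge1/2$.

**Lemma C.1.** *We have $|\operatorname{cov}(\epsilon_t^2,\epsilon_v^2)|\le Ce^{-c|t-v|}$. If $Z$ is $\mathcal G_v$-measurable and bounded by a constant, then for every $t$,*

$$\|Z(1+\epsilon_t^2)\|_2\le C\|Z\|_2+Ce^{-c(t-v)_+}.$$

**Proof.** Put $d=\max(m,s)$ and $c_{i,u}=\alpha_i\eta_u^2+\gamma_i$, with missing coefficients equal to zero. Then $\sigma_t^2=\alpha_0+\sum_{i=1}^dc_{i,t-i}\sigma_{t-i}^2$.

Let $\Pi_{u,t}$ be the sum of $\prod_jc_{u_{j+1}-u_j,u_j}$ over the paths $u=u_0<u_1<\dots<u_r=t$ with steps at most $d$. Set $\Pi_{t,t}=1$, and $\Pi_{u,t}=0$ for $u>t$. The variable $\Pi_{u,t}$ depends only on $\eta_u,\dots,\eta_{t-1}$. Iteration gives $\sigma_t^2\ge\alpha_0\sum_{u\le t}\Pi_{u,t}$, and equality holds because the two sides have the same finite mean.

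Let $h_j=\|\Pi_{0,j}\|_2$. Since all terms are nonnegative, $\sum_jh_j^2\le\alpha_0^{-2}E\sigma_t^4\le K^3$. So there is $l$ with $1\le l\le C$ and $h_l+\dots+h_{l+d-1}\le1/2$.

A path from 0 to $j\ge l$ must visit one of $l,\dots,l+d-1$. Hence $\Pi_{0,j}\le\sum_{i=l}^{l+d-1}\Pi_{0,i}\Pi_{i,j}$. By independence,

$$h_j\le\tfrac12\max_{l\le i<l+d}h_{j-i},$$

and therefore $h_j\le Ce^{-cj}$.

For $t>v$, the variable $\eta_t^2\alpha_0\sum_{v<u\le t}\Pi_{u,t}$ is independent of $\mathcal G_v$. It lies between 0 and $\epsilon_t^2$, and is within $Ce^{-c(t-v)}$ of $\epsilon_t^2$ in $L^2$. Both claims follow, the second being trivial for $t\le v$. ∎

For a sequence $\Delta=(\Delta_j)_{j\ge0}$, write $|\Delta|=\max_{0\le j\le m+s}|\Delta_j|$.

**Lemma C.2.** *For $\theta\in\Lambda$, we have $K^{-1}\le\psi_0\le K^2$ and $0\le\psi_j\le C\rho^{2j}\sum_{i\ge1}\alpha_i$ for $j\ge1$. There is a constant $C_0$ such that every difference $\psi(\theta)-\psi(\theta')$, with $\theta,\theta'\in\Lambda$, lies in the cone*

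$$\mathcal K=\Big\{\Delta:\ |\Delta_j|\le C_0\rho^{2j}\max_{1\le i\le m+s}|\Delta_i|\ \text{ for all }j\ge1\Big\}.$$

**Proof.** The bounds on $\psi_0$ and the signs are immediate. On $|z|\le\rho^{-2}$ we have $|B_\theta(z)|\ge1-\rho$, so Cauchy's estimate bounds $\psi_j$.

For $\Delta=\psi(\theta)-\psi(\theta')$,

$$B_\theta B_{\theta'}\sum_{j\ge1}\Delta_jz^j=A_\theta B_{\theta'}-A_{\theta'}B_\theta.$$

The right side has degree at most $m+s$. The left side shows that its coefficients are at most $4\max_{1\le i\le m+s}|\Delta_i|$ in absolute value. Divide by $B_\theta B_{\theta'}$ and apply Cauchy's estimate again. ∎

Define

$$F_t(\Delta)=\Delta_0+\sum_{j\ge1}\Delta_jr_{t-j}^2,\qquad\mathcal N(\Delta)^2=\operatorname{av}\{F_t(\Delta)^2/W_t^2\}.$$

Then $\mathcal N$ is a seminorm, and $|F_t(\Delta)|\le\|\Delta\|_*W_t$, where $\|\Delta\|_*=\sup_j\rho^{-j}|\Delta_j|$. The next proof is a small-ball argument in the spirit of Mendelson (2015).

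**Lemma C.3.** *With probability at least $1-C/n$, we have $\mathcal N(\Delta)\ge c|\Delta|$ for all $\Delta\in\mathcal K$.*

**Proof.** We have $\operatorname{av}W_t\le C(1+\operatorname{av}\epsilon_t^2)$. By Lemma C.1 and Chebyshev's inequality, there is a constant $C_2$ such that $\mathcal E=\{\operatorname{av}W_t\le C_2\}$ has probability at least $1-C/n$. On $\mathcal E$, we have $W_t\le8C_2$ for at least $7/8$ of the times in $I_3$.

Fix $\Delta\in\mathcal K$ and $1\le j\le m+s$. Let $\Delta^{(j)}$ be $\Delta$ with coordinates $1,\dots,j-1$ set to zero. Then $F_t(\Delta^{(j)})$ equals $\Delta_jr_{t-j}^2$ plus a $\mathcal G_{t-j-1}$-measurable term.

For $\sigma^2\ge K^{-1}$ and any $e,z$, the set $\{\eta:|(\sigma\eta+e)^2-z|<K^{-3}\}$ is covered by two intervals of length $\sqrt2/K$. By B1, for $t-j\ge2N+2$,

$$P\{|F_t(\Delta^{(j)})|\ge K^{-3}|\Delta_j|\mid\mathcal G_{t-j-1}\}\ge1/3.$$

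By the Azuma–Hoeffding inequality, this event occurs for at least a quarter of the times in $I_3$, except with probability $Ce^{-cn}$. On $\mathcal E$, and outside these exceptional events,

$$c|\Delta_j|\le\mathcal N(\Delta^{(j)})\le\mathcal N(\Delta)+C\max_{1\le i<j}|\Delta_i|.$$

Induction gives $\max_{1\le j\le m+s}|\Delta_j|\le C\mathcal N(\Delta)$. On $\mathcal E$ we also have

$$c|\Delta_0|\le\mathcal N(\Delta_0,0,0,\dots)\le\mathcal N(\Delta)+C_0\max_{1\le j\le m+s}|\Delta_j|.$$

Hence $\mathcal N(\Delta)\ge c_1|\Delta|$, with $c_1$ independent of $\Delta$.

On $\{\Delta\in\mathcal K:|\Delta|=1\}$ we have $\rho^{-j}|\Delta_j|\le C\rho^j$. This set therefore has a $c_1/2$-net of bounded size in $\|\cdot\|_*$. A union bound over the net, together with $\mathcal N\le\|\cdot\|_*$, finishes the proof. ∎

**Proof of Theorem 1 (IV).** Let $\theta$ be the true parameter, and put

$$b_t=\sigma_t^2-\tilde\sigma_t^2(\theta)=\sum_{j\ge1}\psi_j(\theta)(\epsilon_{t-j}^2-r_{t-j}^2).$$

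For $u\ge2N+2$ we have $|\epsilon_u^2-r_u^2|\le C|e_u|(1+\epsilon_u^2)$, and for smaller $u$ we have $r_u=0$. Lemma C.1 and (C.1) thus give $\|\epsilon_u^2-r_u^2\|_2\le C\delta+Ce^{-c(u-2N)_+}$ for all $u\le n$. By Lemma C.2,

$$\|b_t\|_2\le Ca_k\delta+Ce^{-c(t-2N)},\qquad2N+2\le t\le n+1.\tag{C.2}$$

Write $r_t^2-\tilde\sigma_t^2(\theta)=\zeta_t+e_t^2+b_t$, where $\zeta_t=\epsilon_t^2-\sigma_t^2+2\epsilon_te_t$ is a $\mathcal G_t$-martingale difference with $\|\zeta_t\|_2\le C$. Put

$$M_0=\operatorname{av}(\zeta_t/W_t^2),\qquad M_j=\operatorname{av}(\zeta_t\rho^jr_{t-j}^2/W_t^2)\quad(j\ge1).$$

The multipliers of $\zeta_t$ are predictable and at most 1, so $\|M_j\|_2\le Cn^{-1/2}$.

Let $\Delta=\psi(\hat\theta)-\psi(\theta)\in\mathcal K$. Optimality of $\hat\theta$ gives

$$\mathcal N(\Delta)^2\le2\operatorname{av}\frac{(\zeta_t+e_t^2+b_t)F_t(\Delta)}{W_t^2}\le C|\Delta|\Big(\sum_{j\ge0}\rho^j|M_j|+\operatorname{av}e_t^2+\operatorname{av}|b_t|\Big).$$

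By (C.1) and (C.2), the bracket has $L^2$ norm at most $C(a_k\delta+n^{-1/2})$. Since $|\Delta|\le C$ always, Lemma C.3 yields

$$E|\Delta|^2\le C(a_k^2\delta^2+n^{-1}).$$

Finally, $\hat\sigma_{n+1}^2-\sigma_{n+1}^2=F_{n+1}(\Delta)-b_{n+1}$, and

$$|F_{n+1}(\Delta)|\le C|\Delta|\sum_{j\ge1}\rho^j(1+\epsilon_{n+1-j}^2).$$

As $|\Delta|$ is $\mathcal G_{3N}$-measurable, Lemma C.1 gives $\|F_{n+1}(\Delta)\|_2\le C(E|\Delta|^2)^{1/2}+Ce^{-cn}$. Combining this with (C.2) proves (IV). ∎

## Appendix D: Proof of Theorem 2 and Proposition 1

**Lemma D.1.** *Let $M=\Phi S\Phi^T+D$ and $M'=\lambda\Phi'S'\Phi'^T+D'$, with $D,D'$ diagonal and $\lambda\in[0,1]$. Suppose $S\succeq K^{-1}I$, $D\succeq K^{-1}I$ and $\|S'\|\le K^2$. With $e=\|\Phi'-\Phi\|_F$,*

$$p^{1/2}\|M'-M\|_M\le C\{1-\lambda+\lambda(e+e^2)+\|S'-S\|_F\}+\|D^{-1}(D'-D)\|_F.$$

**Proof.** With $\Gamma=\Phi'-\Phi$,

$$M'-M=(\lambda-1)\Phi S\Phi^T+\lambda\{\Phi(S'-S)\Phi^T+\Phi S'\Gamma^T+\Gamma S'\Phi^T+\Gamma S'\Gamma^T\}+D'-D.$$

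Both $M^{-1/2}\Phi S^{1/2}$ and $M^{-1/2}D^{1/2}$ have operator norm at most 1. So $M^{-1/2}\Phi$ and $M^{-1/2}$ have operator norm at most $K^{1/2}$. Bound the terms one by one, noting that the first has rank at most $q$. ∎

**Proof of the upper bound and of Proposition 1.** For $x\ge0$ and $\lambda=1/(1+x)$,

$$1-\lambda+\lambda(x^{1/2}+x)\le3\min(1,x^{1/2}).$$

Take expectations in Lemma D.1, use Theorem 1, and put $x=p\delta^2$. This gives $E\|\hat\Sigma-\Sigma\|_\Sigma\le CR$. Using (3.1) and $x=pu_n$ instead gives Proposition 1. ∎

**Proof of the lower bound.** We use a Bayesian form of Assouad's method (Tsybakov, 2009, Chapter 2), which accommodates a random target.

*Reduction.* Put a prior on $\mathcal P(a)$, and let $\mathcal D$ be a $\sigma$-field containing the data. Let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $\mathcal D$, and put $d=\|\Sigma-\Sigma'\|_{\Sigma+\Sigma'}$. Since $\|A\|_M$ decreases as $M$ increases, the triangle inequality gives

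$$2E\|\check\Sigma-\Sigma\|_\Sigma\ge Ed,\qquad2E\|\check\Omega-\Sigma^{-1}\|_{\Sigma^{-1}}\ge Ed.\tag{D.1}$$

For the second inequality, note that $pd^2=\sum_i\{(l_i-1)/(l_i+1)\}^2$, where the $l_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. This is unchanged when both matrices are inverted.

Our priors use independent uniform signs. Call a sign *undecided* if its posterior probability $w$ of being $+1$ lies in $[1/4,3/4]$. Its two copies then differ with conditional probability at least $3/8$. If the two laws indexed by a sign have Kullback–Leibler divergence at most $1/200$, Pinsker's inequality gives $E|2w-1|\le1/20$. The sign is then undecided with probability at least $0.9$.

*Baseline model.* Let the $X_t$ be i.i.d. uniform on $[-1,1]^q$, so that $S=I/3$. Let every index be $z_t$, the first coordinate of $X_t$. Take all $\eta_{k,t}$ independent $N(0,1)$, with $\sigma_{k,t}=1$ and $g_k=0$. Let $\phi_k$ be the $i$th unit vector when $k\equiv i\pmod q$.

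Divide $[-1,1]$ into $J_1$ equal cells. Let the $\chi_j$ be rescaled copies of one smooth function, supported inside cell $j$, with integral zero, $|\chi_j|\le1$, and $|\chi_j|=1$ on at least half of the cell. For a small constant $\varepsilon$ and any signs, $\varepsilon\delta\sum_j\omega_{k,j}\chi_j\in\mathcal H_1(\nu)$.

Consider three separate modifications of the baseline.

- **(P1)** $\alpha_{k,0}=1+\varepsilon\omega_kn^{-1/2}$.
- **(P2)** $\sigma_{k,t}^2=1+(a/2)\epsilon_{k,t-1}^2$ and $g_k=\varepsilon\delta\sum_j\omega_{k,j}\chi_j$.
- **(P3)** For $k\equiv1\pmod{2q}$, the first component of $\phi_k$ is $1+\varepsilon\delta\sum_j\omega_{k,j}\chi_j$.

All lie in $\mathcal P(a)$. In (P2), $E\epsilon_{k,t}^2\le2$ and $E\epsilon_{k,t}^4\le36$.

Let $z^*=z_{n-1}$ in (P2) and $z^*=z_n$ in (P3), and let $j^*$ be the cell of $z^*$. Let $\mathcal D$ contain the data, $X_0$, and all signs except the $\omega_k=\omega_{k,j^*}$. In (P2) it also contains the $\epsilon_{k,0}$. Let $\mathcal A$ be the event that $|\chi_{j^*}(z^*)|=1$ and at most $1+8n/J_1$ of $z_0,\dots,z_{n-1}$ lie in cell $j^*$. By Markov's inequality, $P(\mathcal A)\ge3/8$. In (P1), let $\mathcal D$ be generated by the data and let $\mathcal A$ be the sure event.

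Given the factors and the revealed quantities, the pairs consisting of $\omega_k$ and series $k$ are independent. So the $\omega_k$ are independent given $\mathcal D$.

On $\mathcal A$, the divergence for each $\omega_k$ is at most $C\varepsilon^2$. This is immediate in (P1). In (P2) and (P3), the two conditional normal laws of $y_{k,t}$ have means differing by at most $d_t=2\varepsilon\delta\,1\{z_{t-1}\in\text{cell }j^*\}$. Their standard deviations are at least 1 and differ by at most $d_{t-1}$, where $d_0=0$. The chain rule bounds the divergence by

$$C\sum_td_t^2\le C\varepsilon^2\delta^2(1+n/J_1)\le C\varepsilon^2.$$

For small $\varepsilon$, each $\omega_k$ is thus undecided with probability at least $0.9$, given factors in $\mathcal A$.

**(a) The term $\min(\delta,p^{-1/2})$.** Use (P3), and let $\varphi$ be the first column of $\Phi/\sqrt3$. The matrix $\Sigma$ is block diagonal, and only the block $k\equiv1\pmod q$ varies. That block equals $I+\varphi\varphi^T$.

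Put $u=(\varphi+\varphi')/\sqrt2$ and $v=(\varphi-\varphi')/\sqrt2$. On this block,

$$\Sigma-\Sigma'=uv^T+vu^T,\qquad M:=\Sigma+\Sigma'=2I+uu^T+vv^T.$$

Hence $pd^2\ge2(u^TM^{-1}u)(v^TM^{-1}v)$. Since $\|u\|\ge\max(c,\|v\|)$, we have $u^TM^{-1}u\ge c$.

If the block has one row, then $v^TM^{-1}v\ge c\|v\|^2$. Otherwise $v$ vanishes on at least a third of the block, while the coordinates of $u$ on the block are within a factor 3 of one another. The component $w$ of $v$ orthogonal to $u$ then has $\|w\|\ge c\|v\|$, and for $v\ne0$,

$$v^TM^{-1}v\ge\frac{(w^Tv)^2}{w^TMw}=\frac{\|w\|^2}{2+\|w\|^2}.$$

In both cases $d\ge cp^{-1/2}\min(1,\|v\|)$.

Let $H$ count the signs on which the two copies differ. Then $E(H1_{\mathcal A})\ge cp$, and $\|v\|^2\ge c\delta^2H$ on $\mathcal A$. Since $\min(1,\delta H^{1/2})\ge(H/p)\min(1,\delta p^{1/2})$, we obtain $Ed\ge c\min(\delta,p^{-1/2})$.

**(b) The terms $n^{-1/2}$ and $a\delta$.** For bounded $p$ these are covered by (a), so let $p$ exceed a large constant. Use (P1) with $\tau=n^{-1/2}$, or (P2) with $\tau=a\delta$.

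In (P2), the variable $x_k=g_k(z_{n-1})+\epsilon_{k,n}$ is observed. On $\mathcal A$, the two possible values of $D_{kk}$ are $1+(a/2)(x_k\pm\varepsilon\delta)^2$, and they differ by $2a\varepsilon\delta|x_k|$. The error $\epsilon_{k,n}$ has density at most $(2\pi)^{-1/2}$ and variance at most 2. So $0.1\le|x_k|\le10$ with probability at least $0.89$, given the factors.

Let $T=(D+D')^{-1}(D-D')$. Under either prior, for a small constant $c_2$, the number $H$ of indices with $|T_{kk}|\ge c_2\tau$ therefore satisfies $EH\ge cp$.

The quantity $d$ is invariant under congruence. Hence $pd^2=\|M^{-1/2}TM^{-1/2}\|_F^2$, where $M-I$ is positive semidefinite of rank at most $q$. The matrix $M^{-1/2}TM^{-1/2}$ differs from $T$ by a matrix of rank at most $2q$. The Eckart–Young theorem gives $pd^2\ge c_2^2\tau^2(H-2q)_+$. Thus $Ed\ge c_2\tau E(H-2q)/p\ge c\tau$.

**(c) The term $p^{-1/2}\xi$.** Divide $[-1,1]^q$ into $J_2^q$ cubes, with bumps $\chi_j$ as before. Modify the baseline by giving the factors the transition density

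$$\pi(x,y)=1+\varepsilon\xi\sum_j\omega_j\chi_j(x)(y_1^2-1/3)\in[1/2,3/2]$$

relative to the uniform law. That law remains stationary, and the mixing coefficient at lag $l$ is at most $2^{-l}$. The conditional mean is zero. The matrix $S$ equals $I/3$ except that

$$S_{11}=\frac13+\frac4{45}\varepsilon\xi\sum_j\omega_j\chi_j(X_n).$$

So these models lie in $\mathcal P(a)$ for small $\varepsilon$.

Let $\mathcal D$ be generated by the data and $X_0$. The likelihood factorises over the cubes, so the signs are independent under the posterior. Changing one sign costs divergence at most $Cn\varepsilon^2\xi^2J_2^{-q}\le C\varepsilon^2$. Each sign is therefore undecided given $X_0,\dots,X_{n-1}$ with probability at least $0.9$.

Since $\pi\ge1/2$, with probability at least $0.9/4$ we have $|\chi_j(X_n)|=1$ for such a sign $\omega_j$. Observing $X_n$ changes its posterior odds by a factor of at most 3. Hence $|S_{11}-S'_{11}|\ge c\xi$ with probability at least $c$. With $w$ the first column of $\Phi$,

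$$p^{1/2}d\ge\frac{|w^T(\Sigma-\Sigma')w|}{w^T(\Sigma+\Sigma')w}\ge c|S_{11}-S'_{11}|.$$

So $Ed\ge cp^{-1/2}\xi$.

Parts (a)–(c) and (D.1) prove the lower bound in Theorem 2. ∎

## Appendix E: Proof of Theorem 3

**Proof of (I).** We have $\|\hat\Sigma_1^{-1}-\Sigma^{-1}\|_{\Sigma^{-1}}=\|\Sigma-\hat\Sigma_1\|_{\hat\Sigma_1}$. Lemma D.1 with $M=\hat\Sigma_1$, $M'=\Sigma$ and $\lambda=1$, followed by Theorem 1, bounds the risk by $CR'$. The zero matrix has loss 1. This proves the upper bounds.

By (D.1) and parts (a) and (c) above, the minimax risk is at least $c\{\min(\delta,p^{-1/2})+p^{-1/2}\xi\}$. This suffices when $p\delta^2$ is bounded. It remains to prove the lower bound $c\min(1,p^{1/2}\delta^2)$ when $p\delta^2$ exceeds a large constant.

Use (P3), and let $\mathcal U$ be the set of $k$ with $\omega_k$ undecided. For some constant $c_3>0$, the $\mathcal D$-measurable event $\mathcal A\cap\{|\mathcal U|\ge c_3p\}$ has probability at least $c_3$. We work on this event, and write $L=\|\check\Omega-\Sigma^{-1}\|_{\Sigma^{-1}}$ and $\bar L=E(L\mid\mathcal D)$.

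Since $\Sigma\succeq\varphi\varphi^T$,

$$\varphi^T\check\Omega\varphi\le\|\Sigma^{1/2}\check\Omega\Sigma^{1/2}\|\le1+p^{1/2}L.$$

Posterior independence and $\check\Omega\succeq0$ give

$$E(\varphi^T\check\Omega\varphi\mid\mathcal D)\ge\sum_k\check\Omega_{kk}\operatorname{var}(\varphi_k\mid\mathcal D)\ge c\delta^2\sum_{k\in\mathcal U}\check\Omega_{kk}.$$

Let $P$ be the orthogonal projection onto the vectors supported on $\mathcal U$ and orthogonal to $\varphi$. Then $\Sigma P=P$ and $\operatorname{tr}P\ge|\mathcal U|-1$. By the Cauchy–Schwarz inequality,

$$\sum_{k\in\mathcal U}\check\Omega_{kk}\ge\operatorname{tr}(P\check\Omega)=\operatorname{tr}(P\Sigma^{1/2}\check\Omega\Sigma^{1/2})\ge|\mathcal U|-1-pL.$$

Combining the three displays,

$$1+p^{1/2}\bar L\ge c\delta^2(c_3p-1-p\bar L).$$

For large $p\delta^2$, this forces $\bar L\ge c_3/4$ or $\bar L\ge cp^{1/2}\delta^2$. Taking expectations proves (I). ∎

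**Proof of (II).** The entropy loss is twice the Kullback–Leibler divergence of $N(0,\hat\Sigma_1)$ from $N(0,\Sigma)$. The latter law is the marginal of $Y$ when $F\sim N(0,S)$ and $Y\mid F\sim N(\Phi F,D)$, and the former arises in the same way from $(\hat S,\hat\Phi,\hat D)$.

Marginalising cannot increase the divergence. Apply the chain rule to the joint laws, use $x-1-\log x\le(x-1)^2/x$, and recall that $S,\hat S,D,\hat D\succeq K^{-1}I$. The entropy loss is then at most

$$C(\|\hat S-S\|_F^2+\|\hat\Phi-\Phi\|_F^2+\|\hat D-D\|_F^2).$$

Theorem 1 completes the proof. ∎
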